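# A SHORT PROOF OF THE THRESHOLD THEOREM FOR SEQUENTIAL STOCHASTIC ASSIGNMENT WITH POSTPONEMENT

Claude

*Autonomous unpublished manuscript*

Finitely many jobs, with i.i.d. values in $[0,1]$ of positive mean, arrive in a Poisson stream and may be assigned to identical resources. Rewards are discounted, and jobs may be held for later assignment. Feng and Hartman showed that it is optimal to accept the best job on hand when its value reaches a threshold that depends only on the numbers of remaining resources and arrivals. They also showed that the expected profit is separable and that the thresholds and marginal values are ordered. We give a short, self-contained proof of their theorem. It rests on the fact that the thresholds are fixed points of curves with a common endpoint, so that ordering the slopes of the curves orders the thresholds. Two strict inequalities in the original statement can fail, and we determine exactly when they hold.

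## 1. INTRODUCTION AND MOTIVATION

In the sequential stochastic assignment problem (SSAP) with homogeneous resources, a decision-maker has a stock of identical resources and observes a stream of jobs with random values. Accepting a job uses one resource and earns the discounted value of the job. If decisions may be postponed, a job that is passed over remains available. Waiting then improves the choice of jobs but delays the reward.

With postponement, the state of the system includes a whole queue of job values. The main theorem of Feng and Hartman [4, Theorem 4.2] says that only the largest of them matters for the current decision. Their proof first solves the one-resource case by a one-step look-ahead argument. It then uses an interchange argument, convexity of the value function, and a probabilistic interpretation of its derivatives. Finally, it establishes seven statements by a simultaneous induction, in which the form of the optimal policy and the ordering of the thresholds depend on each other.

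This paper makes two contributions:

1. We remove that mutual dependence. The ordering is proved first, from a recursion for functions of one variable and without reference to policies. Optimality then follows by substitution in the dynamic programming equation. None of the preliminary arguments listed above is needed.
2. We identify the cases of equality in parts (d) and (g) of the theorem. These parts are stated in [4] with strict inequalities, which are not valid for every distribution.

No result of [4] is assumed. Section 2 discusses earlier work and Section 3 defines the model. Section 4 contains the theorem, its proof, and an example, and Section 5 concludes. Three short lemmas are proved in the appendices.

## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [3] introduce the SSAP and obtain its threshold policy. Albright [1] treats random arrival times and discounting. Righter [7] allows workers to arrive and, for identical workers, identifies the optimal policy with an individually optimal policy under a priority rule. In multiple stopping without recall, it is a familiar technique to order thresholds through an order-preserving recursion. A recent instance is Corollary 2.1 of Ano [2].

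Feng and Hartman [4] add the postponement option. Related models are studied by the same authors [5] for the dynamic and stochastic knapsack problem, and by Kang, Shanthikumar, & Altinkemer [6] for heterogeneous orders and servers. The proof in [4] is the only proof of the present theorem known to us, and it is the one with which we compare ours.

Several ingredients below come from [4]. Our recursion (4)–(5) is their Eq. (10), and our derivative formula (7) is their Eq. (14), which they use in the last step of their induction. Lemma 4.3 is a summed form of the calculation in their Eq. (11). Our (9) and (12) adapt their Eqs. (12) and (13). The new step is the comparison through a common endpoint in Lemma 4.2, which lets the derivative formula do the work of the simultaneous induction.

## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We use the Markov decision process of [4, Section 3], with all resources of quality 1. The assumptions are:

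1. Job values are independent copies of a random variable $X\in[0,1]$ with distribution function $F$. Atoms are allowed. We exclude only the trivial case $E[X]=0$, and write $\bar F=1-F$.
2. A known finite number of jobs arrive at the epochs of a Poisson process of rate $\lambda$, independently of their values.
3. Rewards are discounted at rate $\gamma>0$. The expected discount factor until the next arrival is thus $\theta=\lambda/(\lambda+\gamma)\in(0,1)$.

### 3.1. States and Actions

Suppose that $m$ resources remain and $n$ jobs are still to come. Only the best $m$ jobs on hand are kept. Their values form the queue $\mathbf x_m=(x_1,\dots,x_m)$, where $0\le x_1\le\dots\le x_m\le1$ and zeros fill any empty places.

The decision-maker may accept job $i$. This earns $x_i$ and leaves the queue $\mathbf x_m^{-i}$, with the $i$th entry deleted, after which another decision is made at once. We write $\mathbf x_{m-1}$ for $\mathbf x_m^{-m}$. Alternatively, the decision-maker may postpone until the next arrival. If that job has value $y$, the queue becomes $U(\mathbf x_m,y)$, obtained by inserting $y$ and deleting the smallest of the $m+1$ values.

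### 3.2. Dynamic Programming Equation

Let $V_{m,n}(\mathbf x_m)$ be the optimal expected profit. Then $V_{0,n}=0$ and $V_{m,0}(\mathbf x_m)=x_1+\dots+x_m$. For $m,n\ge1$, postponement is worth

$$V^{\mathrm{POST}}_{m,n}(\mathbf x_m)=\theta E\big[V_{m,n-1}(U(\mathbf x_m,X))\big],\tag{1}$$

and

$$V_{m,n}(\mathbf x_m)=\max\Big\{V^{\mathrm{POST}}_{m,n}(\mathbf x_m),\ \max_{1\le i\le m}\big[x_i+V_{m-1,n}(\mathbf x_m^{-i})\big]\Big\}.\tag{2}$$

Every action lowers $m+n$ by one. These equations therefore determine $V$, and any policy that always attains the maximum is optimal. The advantage of postponing over accepting job $m$ is

$$G_{m,n}(\mathbf x_m)=V^{\mathrm{POST}}_{m,n}(\mathbf x_m)-x_m-V_{m-1,n}(\mathbf x_{m-1}).\tag{3}$$

## 4. HOMOGENEOUS RESOURCES

Throughout, $x\vee y=\max\{x,y\}$, and a prime denotes the right-hand derivative on $[0,1)$. The sign of a number is positive, zero, or negative.

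### 4.1. Construction of the Thresholds

We define functions on $[0,1]$ by recursion on $n$. Put $g_{0,n}=0$ for $n\ge0$ and $h_{m,0}(x)=\theta x$ for $m\ge1$. For $m\ge1$, let

$$h_{m,n}(x)=\theta E\big[g_{m,n-1}(x\vee X)+g_{m-1,n-1}(x)-g_{m-1,n-1}(x\vee X)\big],\qquad n\ge1,\tag{4}$$

$$g_{m,n}(x)=\max\{x,h_{m,n}(x)\},\qquad n\ge0.\tag{5}$$

It will turn out that $h_{k,n}(x_k)$ is the contribution of the $k$th place in the queue to the value of postponing.

**LEMMA 4.1:** *For $m\ge1$ and $n\ge0$, the following hold:*

1. *$h_{m,n}$ is Lipschitz and right-differentiable, with $h_{m,n}(1)=\theta$ and $0\le h'_{m,n}\le\theta$.*
2. *$h_{m,n}$ has a unique fixed point $z^{(m,n)}\in[0,1)$, and $h_{m,n}(x)-x$ has the sign of $z^{(m,n)}-x$. Consequently,*
$$g'_{m,n}(x)=\begin{cases}h'_{m,n}(x),&x<z^{(m,n)},\\ 1,&x\ge z^{(m,n)}.\end{cases}\tag{6}$$
3. *If $n\ge1$, then*
$$h'_{m,n}=\theta\big[F\,g'_{m,n-1}+\bar F\,g'_{m-1,n-1}\big].\tag{7}$$

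PROOF: See Appendix A. ∎

In particular, $z^{(m,0)}=0$. We write $z^{(1)}$ for $z^{(1,1)}$, the root of $x=\theta E[x\vee X]$.

All the curves $h_{m,n}$ end at the point $(1,\theta)$. If one is flatter than another, it lies higher and meets the diagonal later, so by (6) its function $g$ is also flatter. Formula (7) passes this comparison to the next value of $n$. This gives the key lemma.

**LEMMA 4.2:** *For $m\ge1$ and $n\ge0$,*

$$g'_{m,n+1}\le g'_{m,n}\le g'_{m+1,n}\qquad\text{and}\qquad z^{(m,n+1)}\ge z^{(m,n)}\ge z^{(m+1,n)}.\tag{8}$$

PROOF: See Appendix B. ∎

The last lemma connects (4) with the queue. Let $U_k$ denote the $k$th entry of $U$.

**LEMMA 4.3:** *For $m,n\ge1$ and every queue $\mathbf x_m$,*

$$\theta E\Big[\sum_{k=1}^m g_{k,n-1}\big(U_k(\mathbf x_m,X)\big)\Big]=\sum_{k=1}^m h_{k,n}(x_k).$$

PROOF: See Appendix C. ∎

### 4.2. The Optimal Policy

The parts of the theorem are lettered as in [4, Theorem 4.2].

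**THEOREM 4.1:** *Under the assumptions of Section 3, the following hold for all $m,n\ge1$:*

*(a) For every queue, $G_{m,n}(\mathbf x_m)$ has the sign of $z^{(m,n)}-x_m$. In particular, it vanishes exactly when $x_m=z^{(m,n)}$, whatever the other entries are.*

*(b) It is optimal to accept job $m$ if $x_m\ge z^{(m,n)}$ and to postpone otherwise. If $m>n$, then $z^{(m,n)}=0$, so job $m$ is always accepted.*

*(c) $V_{m,n}(\mathbf x_m)=g_{m,n}(x_m)+V_{m-1,n}(\mathbf x_{m-1})=\sum_{k=1}^m g_{k,n}(x_k)$.*

*(d) $z^{(1,n)}=z^{(1)}\in(0,1)$. For $n\ge m\ge2$,*
$$z^{(m,n-1)}\le z^{(m,n)}<z^{(m-1,n-1)},$$
*and the first inequality is strict if and only if $n=m$ or $P(X<z^{(1)})>0$.*

*(e) $1\ge g'_{m,n}\ge g'_{m-1,n}$.*

*(f) $z^{(m,n)}\le z^{(m-1,n)}$ for $m\ge2$.*

*(g) $g'_{m,n}\le g'_{m,n-1}$. At a point $x<z^{(m,n)}$, the inequality is strict if and only if $F(x)>0$ or $x\ge z^{(m,n-1)}$.*

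*Remark:* In [4], strictness in (d) and (g) is asserted without the conditions given here. Since these conditions are necessary and sufficient, Theorem 4.1 contains every case in which those assertions are true. If $F(x)>0$ for all $x>0$, as for the beta distributions used in [4], then (d) is strict throughout and (g) is strict on $(0,z^{(m,n)})$.

PROOF: Parts (e) and (f), and the weak inequalities in (d) and (g), are contained in Lemmas 4.1 and 4.2.

We record one consequence. Let $m\ge2$ and $w=z^{(m-1,n-1)}$. By (8), both $g_{m-1,n-1}$ and $g_{m,n-1}$ are the identity on $[w,1]$, so (4) gives $h_{m,n}(w)=\theta w\le w$. Hence $z^{(m,n)}\le w$, and applying the nondecreasing function $h_{m,n}$ to both sides yields

$$z^{(m,n)}\le\theta z^{(m-1,n-1)}.\tag{9}$$

Since $z^{(k,0)}=0$ for $k\ge1$, it follows that $z^{(m,n)}=0$ when $m>n$.

*Proof of (a), (b), (c).* We use induction on $m+n$. The formula $V_{m,n}(\mathbf x_m)=\sum_k g_{k,n}(x_k)$ holds when $m=0$ or $n=0$. Let $m,n\ge1$, and assume it for $(m-1,n)$ and $(m,n-1)$.

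Accepting job $i$ is then worth

$$x_i+\sum_{k=1}^{i-1}g_{k,n}(x_k)+\sum_{k=i}^{m-1}g_{k,n}(x_{k+1}).$$

Replacing $i$ by $i+1$ adds $(x_{i+1}-x_i)-[g_{i,n}(x_{i+1})-g_{i,n}(x_i)]$, which is nonnegative because $g'_{i,n}\le1$. Thus $i=m$ attains the inner maximum in (2).

By (1) and Lemma 4.3, postponing is worth $\sum_k h_{k,n}(x_k)$. Therefore

$$G_{m,n}(\mathbf x_m)=\big[h_{m,n}(x_m)-x_m\big]-\sum_{k=1}^{m-1}\big[g_{k,n}(x_k)-h_{k,n}(x_k)\big].\tag{10}$$

Every term of the sum is nonnegative by (5). If $x_m>z^{(m,n)}$, the first bracket is negative, and so is $G_{m,n}(\mathbf x_m)$. If $x_m\le z^{(m,n)}$, then (8) gives

$$x_k\le x_m\le z^{(m,n)}\le z^{(k,n)}\qquad(k<m),$$

so the sum vanishes and $G_{m,n}(\mathbf x_m)=h_{m,n}(x_m)-x_m$. This proves (a) and (b).

In both cases, $\max\{G_{m,n}(\mathbf x_m),0\}=g_{m,n}(x_m)-x_m$. Adding $x_m+V_{m-1,n}(\mathbf x_{m-1})$ gives (c) and completes the induction.

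*Strictness in (g).* Let $x<z^{(m,n)}$. By (6), (7), and (8),

$$0\le g'_{m,n}(x)\le\theta g'_{m,n-1}(x).\tag{11}$$

So (g) is strict at $x$ exactly when $g'_{m,n-1}(x)>0$. There are three cases.

- If $x\ge z^{(m,n-1)}$, this derivative equals 1.
- If $F(x)>0$, it is positive, because $g'_{m,0}=1$ and $g'_{m,j}\ge h'_{m,j}\ge\theta Fg'_{m,j-1}$ for $j\ge1$.
- If $F(x)=0$ and $x<z^{(m,n-1)}$, then $g'_{m,n-1}(x)=\theta g'_{m-1,n-2}(x)$. By (9), $x$ stays below the threshold as both indices decrease. We may therefore repeat this step until the first index is 0, which shows that the derivative vanishes.

*Proof of (d).* If $z^{(1,n)}=z^{(1)}$, then (4) gives $h_{1,n+1}(z^{(1)})=\theta E[z^{(1)}\vee X]=z^{(1)}$. Hence $z^{(1,n)}=z^{(1)}$ for every $n\ge1$, and $z^{(1)}\ge\theta E[X]>0$. Moreover, $\bar F(z^{(1)})>0$, since otherwise $z^{(1)}=\theta z^{(1)}$. By (8), no threshold exceeds $z^{(1)}$.

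Now let $n\ge m\ge2$, and put $v=z^{(m,n-1)}$ and $w=z^{(m-1,n-1)}$. By (8) and (9), $v\le\theta w$. We have $g'_{m,n-1}=g'_{m,n-2}=1$ on $[v,1)$ and $g'_{m-1,n-1}=g'_{m-1,n-2}=1$ on $[w,1)$. Using $v=h_{m,n-1}(v)$, the common endpoint, and (7), we obtain

$$h_{m,n}(v)-v=\int_v^1\big(h'_{m,n-1}-h'_{m,n}\big)\,dt=\theta\int_v^w\bar F\,\big(g'_{m-1,n-2}-g'_{m-1,n-1}\big)\,dt.\tag{12}$$

By (g), the last integrand is nonnegative, and it is positive at $t<w$ exactly when $t\ge z^{(m-1,n-2)}$ or $F(t)>0$. It follows that

$$z^{(m,n-1)}<z^{(m,n)}\iff z^{(m-1,n-2)}<z^{(m-1,n-1)}\ \text{ or }\ P\big(X<z^{(m-1,n-1)}\big)>0.$$

Indeed, either condition on the right forces $w>0$, hence $v<w$, and makes the integrand positive just to the left of $w$. If neither holds, the integrand vanishes on $[v,w)$.

Apply this equivalence $m-1$ times. The largest threshold encountered is $z^{(1,n-m+1)}=z^{(1)}$. Thus $z^{(m,n-1)}<z^{(m,n)}$ if and only if $z^{(1,n-m)}<z^{(1)}$ or $P(X<z^{(1)})>0$. The first alternative holds exactly when $n=m$.

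In particular, $z^{(k,j)}\ge z^{(k,k)}>0$ whenever $j\ge k\ge1$. Hence (9) gives $z^{(m,n)}<z^{(m-1,n-1)}$. ∎

The limits in [4, Corollary 4.2.1] also follow directly.

**COROLLARY 4.1.1:** *Under the same assumptions, as $n\to\infty$, $z^{(m,n)}$ converges to a limit $z^{(m)}$, $g_{m,n}(x)\to x\vee z^{(m)}$, and $V_{m,n}(\mathbf x_m)\to\sum_{k=1}^m(x_k\vee z^{(k)})$.*

PROOF: The thresholds are bounded and nondecreasing in $n$. For $t\ge z^{(m)}$ we have $g'_{m,n}(t)=1$. For $t<z^{(m)}$, (11) applies for all large $n$, so $g'_{m,n}(t)\to0$. Apply bounded convergence to $g_{m,n}(x)=1-\int_x^1g'_{m,n}(t)\,dt$, and then use (c). ∎

### 4.3. Numerical Example

Equality can occur in (d) and (g) even when $F$ has a density. Let $\theta=1/2$ and let $X$ be uniform on $[1/2,1]$. Then $z^{(1)}=3/8$ and $g_{1,n}(x)=x\vee\frac38$ for every $n\ge1$. Thus $g'_{1,2}=g'_{1,1}=0$ on $[0,3/8)$.

For $n\ge2$ and $x\le3/8$, Eq. (4) gives

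$$h_{2,n}(x)=\tfrac12E\big[X+\tfrac38-X\big]=\tfrac3{16}.$$

Hence $z^{(2,n)}=3/16$ for every $n\ge2$. Here each new job is good enough to accept on arrival, so additional future jobs have no value.

## 5. CONCLUSIONS

For homogeneous resources, the threshold theorem reduces to two facts. The value of postponing is a sum over the places in the queue. Also, job values are nondecreasing along the queue while the thresholds are nonincreasing, so if the best job is below its threshold, every other job is below its own.

The proofs of (a), (b), (c), (e), and (f) use only the comparison in $m$ from Lemma 4.2, which is proved independently of the comparison in $n$. These five parts therefore remain valid, with the same proofs, if the job awaited when $n$ arrivals remain has its own arrival rate $\lambda_n$ and its own distribution $F_n$ on $[0,1]$, with independence retained. One replaces $\theta$ and $F$ at stage $n$ by $\theta_n=\lambda_n/(\lambda_n+\gamma)$ and $F_n$, taking any $\theta_0\in(0,1)$. Our argument does not address heterogeneous resources.

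## APPENDIX A: PROOF OF LEMMA 4.1

Property 1 is clear for $n=0$. Suppose it holds at stage $n$ for all $m\ge1$. Then $h_{m,n}(x)-x$ is continuous and strictly decreasing. It is negative at 1, and it is nonnegative at 0 because $h_{m,n}(0)\ge h_{m,n}(1)-\theta=0$. This gives Property 2. It also shows that $g_{m,n}$ is Lipschitz and right-differentiable, with $g_{m,n}(1)=1$ and $0\le g'_{m,n}\le1$.

By (4), $h_{m,n+1}$ is Lipschitz and $h_{m,n+1}(1)=\theta$. For fixed $y$, the right-hand derivative of $x\mapsto g_{k,n}(x\vee y)$ is $g'_{k,n}(x)\mathbf 1\{y\le x\}$. Bounded convergence allows differentiation under the expectation in (4), which gives (7) at stage $n+1$. In particular, $0\le h'_{m,n+1}\le\theta$, so Property 1 holds at that stage. ∎

## APPENDIX B: PROOF OF LEMMA 4.2

Let $(h,g,z)$ and $(\tilde h,\tilde g,\tilde z)$ be two of the triples $(h_{m,n},g_{m,n},z^{(m,n)})$. We claim that

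$$h'\le\tilde h'\quad\Longrightarrow\quad z\ge\tilde z\ \text{ and }\ g'\le\tilde g'.\tag{13}$$

Since $h(1)=\tilde h(1)$, integration gives $h\ge\tilde h$. Thus $h(\tilde z)\ge\tilde z$, which means that $z\ge\tilde z$. Below $\tilde z$ we have $g'=h'\le\tilde h'=\tilde g'$, and from $\tilde z$ onward we have $g'\le1=\tilde g'$. This proves (13).

It now suffices to show that $h'_{m,n+1}\le h'_{m,n}$ and $h'_{m,n}\le h'_{m+1,n}$ for all $m\ge1$. Both hold at $n=0$, since $h'_{m,0}=\theta$. If either holds at stage $n$, then (13) gives the corresponding inequality for $g'$. That inequality is also true for $m=0$, because $g_{0,j}=0$ for all $j$. Substituting in (7), whose coefficients are nonnegative, gives the inequality for $h'$ at stage $n+1$. ∎

## APPENDIX C: PROOF OF LEMMA 4.3

Write $g_k=g_{k,n-1}$ and $u_k=U_k(\mathbf x_m,y)$. Then $u_m=x_m\vee y$. For $k<m$, the smaller of the numbers $x_k\vee y$ and $x_{k+1}$ is $u_k$, and the larger is $x_{k+1}\vee y$. Hence

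$$g_k(u_k)=g_k(x_k\vee y)+g_k(x_{k+1})-g_k(x_{k+1}\vee y).$$

Summing and using $g_0=0$, we obtain

$$\sum_{k=1}^m g_k(u_k)=\sum_{k=1}^m\big[g_k(x_k\vee y)+g_{k-1}(x_k)-g_{k-1}(x_k\vee y)\big].$$

Set $y=X$, take expectations, and multiply by $\theta$. By (4), the right-hand side becomes $\sum_{k=1}^m h_{k,n}(x_k)$. ∎
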